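# Asymptotic Integer Programming at Degenerate Vertices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gomory's asymptotic theorem expresses an optimal solution of a pure integer program as the linear programming solution plus a periodic correction, provided that all basic variables are large. This paper extends the theorem to degenerate vertices. Let the constraints be $Ax=b$, $x\ge 0$, with integer data and $A$ of full row rank, and let $\Delta$ be the largest absolute value of a maximal minor of $A$. Feasibility and the correction are shown to be periodic, and the correction to be at most $\Delta-1$ in each variable, whenever every basic variable is either zero or greater than $\Delta-2$. The same holds for the right-hand sides $kb$, for every integer $b$ with a finite linear programming optimum and every positive integer $k\ge(\Delta-1)(\Delta-2)$. These three bounds do not involve the dimensions of $A$, and for $\Delta\ge3$ none can be lowered. The proofs rest on an inequality for vertices of integer hulls, which also places every vertex of the integer hull within $2(\Delta-1)$, in each variable, of some vertex of the linear programming polyhedron.

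## INTRODUCTION

We are concerned with the problem

$$\max\ c\cdot x,\qquad Ax=b,\qquad x\ge0,\qquad x\text{ integer}. \tag{1}$$

Here $A$ is an $m\times(m+n)$ integer matrix of rank $m$ with columns $a_j$, the vector $b$ is integer, and $c$ is real. We write $Q(b)$ for the polyhedron $Ax=b$, $x\ge0$, and $P(b)$ for the convex hull of its integer points. The largest absolute value of an $m\times m$ minor of $A$ is $\Delta$. Unless another norm is named, $\|\cdot\|$ and all distances refer to the maximum norm.

Gomory's asymptotic theorem [8, Theorems 4 and 5] connects (1) with the linear program over $Q(b)$. Let $B$ be an optimal basis, let $D=|\det B|$, and let $l_{\max}$ be the greatest Euclidean length of a nonbasic column. Suppose that $b$ lies in the cone spanned by $B$, at Euclidean distance at least $l_{\max}(D-1)$ from its boundary. Then (1), when feasible, is solved by adding to the linear programming solution a correction that depends only on $b$ modulo the columns of $B$.

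This hypothesis asks that all $m$ basic variables be large. If one of them vanishes for $b$, it vanishes for every multiple $kb$, and such rays are expressly left out in [8]. The omission cannot be repaired by a better choice of basis. The Appendix gives a ray on which the group problem of every optimal basis has the wrong value for all odd $k$.

We show that the asymptotic theorem nevertheless survives any amount of degeneracy. Let $\bar x$ be an optimal vertex of $Q(b)$. The results are these.

(i) If every component of $\bar x$ is either $0$ or greater than $\Delta-2$, then (1), when feasible, has an optimal solution $\bar x+y$ with $\|y\|\le\Delta-1$. Both feasibility and $y$ are periodic in the columns used by $\bar x$. This is Theorem 4, whose full statement contains Gomory's asymptotic theorem.

(ii) With no hypothesis on the components of $\bar x$, the same conclusion holds for the right-hand side $kb$, for every positive integer $k\ge(\Delta-1)(\Delta-2)$. This is Theorem 5.

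(iii) For every integer $b$, each vertex of $P(b)$ is within $2(\Delta-1)$ of some vertex of $Q(b)$. This is Theorem 2.

There are three sections. Section 1A introduces the polyhedra that replace Gomory's corner polyhedra, and Section 1B selects a basis suited to a given vertex. Section 1C proves that the nonbasic variables of that vertex add up to less than the determinant of the basis, and deduces (iii). Sections 2A and 2B prove (i) and (ii), and Section 2C describes the whole of $P(kb)$. Section 3 shows that the constants in (i) and (ii) are best possible for $\Delta\ge3$, and says what remains open.

Relaxations that free an arbitrary set of variables go back to Wolsey [14]. For general $b$, Cook, Gerards, Schrijver, and Tardos [6] bound the distance between linear and integer optima by $n\Delta$, and Celaya, Kuhlmann, Paat, and Weismantel [5] reduce this to $(4n+2)\Delta/9$ for $n\ge2$. Aliev, Averkov, Jones, and Oertel [1] give bounds in terms of $\det AA^{T}$, a quantity that $\Delta$ alone does not control. Eisenbrand and Rothvoss [7] describe $P(b)$ for $b$ in residue classes whose modulus depends on the dimension. A distance bound in $\Delta$ alone was conjectured by Paat, Weismantel, and Weltge [12]. The value $\Delta-1$ is known for ordinary corner polyhedra [2, 8] and for $\Delta\le2$ [5, 13], and Kuhlmann and Xu [10] have recently proved it for $m\le2$.

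The closest earlier work is that of Kuhlmann and Weismantel [9], who prove that every vertex of an integer hull lies on a face of the relaxation of dimension at most $\Delta-1$. Combined with the argument of [6], their theorem would give distances of order $\Delta^2$ in (i) and (iii), and a starting multiple of order $\Delta^3$ in (ii). We know of no better dimension-free estimates. The Lemma of Section 1B is theirs, applied to rescaled columns, and it descends from work of Camion [4]. They follow it with a pigeonhole argument that uses one vector for each nonbasic variable. Our additional step is to take the scale factors from the vertex itself and to use a whole arithmetic progression for each variable. This bounds the sum of the nonbasic variables, where [9] bounds the number of positive ones.

## 1. CORNER POLYHEDRA AND THEIR VERTICES

### A. Equations for the Polyhedra

A basis $B$ will mean both a set of $m$ indices with independent columns and the matrix of those columns. Its complement is $N$, and $D=D(B)=|\det B|$. The basic solution of $Ax=b$, which need not be nonnegative, is $x^B$.

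For $j\in N$ let $w^j$ be the solution of $Aw=0$ that equals $1$ at $j$ and $0$ at the other indices of $N$. Its basic part is $-B^{-1}a_j$. Then

$$y=\sum_{j\in N}y_jw^j\qquad\text{whenever }Ay=0. \tag{2}$$

By Cramer's rule, $|w^j_i|=D(B-i+j)/D(B)$ for $i\in B$, where the numerator is $0$ if the exchange does not give a basis. Hence

$$\|w^j\|\le\Delta/D. \tag{3}$$

The group $\mathscr G(B)=\mathbb Z^m/B\mathbb Z^m$ has order $D$. Let $g_j$ be the class of $a_j$. For integers $r_j$, the vector $\sum_{j\in N} r_jw^j$ is integer exactly when $\sum_{j\in N} r_jg_j=0$.

Now let $S$ be any set of indices whose columns are linearly independent. We define $P_S(b)$ as the convex hull of the solutions of

$$Ax=b,\qquad x_j\ge0\ \ (j\notin S),\qquad x\text{ integer}. \tag{4}$$

When $S$ is a basis this is Gomory's corner polyhedron, and when $S$ is empty it is $P(b)$. When $S$ is the support of a vertex of $Q(b)$, the system (4) retains exactly the inequalities that are tight at that vertex.

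The convex hull of the integer points of a rational polyhedron is a polyhedron [11]. Since the columns of $S$ are independent, $P_S(b)$ contains no line. So if it is not empty it has vertices, these are solutions of (4), and any linear function bounded above on it is maximized at one of them. Finally, for an integer vector $h$ supported on $S$,

$$P_S(b+Ah)=P_S(b)+h. \tag{5}$$

### B. The Choice of a Basis

In general many bases contain $S$. The following form of [9, Lemma 2] chooses among them. We include a proof.

**LEMMA.** *Let positive numbers $\omega_j$, $j\notin S$, be given. There are a basis $B\supseteq S$ and signs $\varepsilon_j=\pm1$, $j\in N$, such that the numbers*

$$u^j_i=\varepsilon_j\,\omega_j\,w^j_i/\omega_i\qquad(i\notin S,\ j\in N)$$

*have the following properties:*

*(a) $|u^j_i|\le1$ for all $i$ and $j$;*

*(b) for no $i$ do both $+1$ and $-1$ occur among the $u^j_i$, $j\in N$.*

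*Proof.* The argument does not use the integrality of $A$. Replacing $a_j$ by $\omega_ja_j$ for each $j\notin S$ replaces $w^j_i$ by $\omega_jw^j_i/\omega_i$ for $i\notin S$. We may therefore assume that every $\omega_j$ is $1$.

Choose a linear function $\phi$ that vanishes on none of the finitely many vectors $w^j$ belonging to the various bases. Among the bases containing $S$, consider those for which $D(B)$ is largest. Among these, choose one that maximizes

$$\Phi(B)=\sum_{j\in N}|\phi(w^j)|.$$

Choose the signs so that $u^j=\varepsilon_jw^j$ satisfies $\phi(u^j)>0$.

If $i\in N$, then $u^i_i=\pm1$ and the other $u^j_i$ are zero, so (a) and (b) hold. Let $i\in B\setminus S$. Then (a) follows from Cramer's rule and the maximality of $D(B)$.

To prove (b), put $\alpha=\sum_{j\in N}u^j_i$, and let $l\in N$ be any index with $u^l_i=\pm1$. The basis $B'=B-i+l$ contains $S$ and has $D(B')=D(B)$. Up to sign, its vectors $w$ are $u^l$, for the new nonbasic index $i$, and

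$$u^j-u^j_i\,u^l_i\,u^l\qquad(j\in N,\ j\ne l).$$

Consequently

$$\Phi(B')\ \ge\ \phi(u^l)+\sum_{j\ne l}\bigl(\phi(u^j)-u^j_iu^l_i\,\phi(u^l)\bigr)\ =\ \Phi(B)+\phi(u^l)\,(1-u^l_i\alpha).$$

Since $\Phi(B')\le\Phi(B)$, we have $u^l_i\alpha\ge1$. Thus every entry $u^l_i$ of absolute value $1$ has the sign of $\alpha$, which proves (b). ∎

### C. An Inequality for Vertices

We now fit the basis to a vertex.

**THEOREM 1.** *Let $b$ be any integer vector, let the columns of $S$ be independent, and let $z$ be a vertex of $P_S(b)$. Then there is a basis $B\supseteq S$ such that*

$$\sum_{j\in N}z_j\le D(B)-1, \tag{6}$$

*and such that $g_j\ne0$ in $\mathscr G(B)$ for every $j\in N$ with $z_j>0$.*

*Proof.* Put $\omega_j=z_j+1$ for $j\notin S$. There is no nonzero integer vector $y$ with

$$Ay=0,\qquad |y_i|<\omega_i\quad(i\notin S). \tag{7}$$

For such a $y$ would have $|y_i|\le z_i$ outside $S$. Then $z+y$ and $z-y$ would both solve (4), and $z$ would not be a vertex.

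Apply the Lemma with these $\omega_j$. Let $X$ consist of the zero vector and the vectors

$$r\,\varepsilon_jw^j,\qquad j\in N,\quad r\text{ a nonzero integer},\quad -\tfrac12\omega_j<r\le\tfrac12\omega_j .$$

The half-open interval contains exactly $\omega_j$ integers, one of which is zero. The vectors listed have different nonbasic parts, so

$$|X|=1+\sum_{j\in N}z_j .$$

Fix $i\notin S$. For $x=r\varepsilon_jw^j$ in $X$ we have

$$\frac{x_i}{\omega_i}=\frac r{\omega_j}\,u^j_i .$$

By (a) this lies between $-\frac12$ and $\frac12$. It equals $\frac12$ only if $r=\frac12\omega_j$ and $u^j_i=1$. It equals $-\frac12$ only if $r=\frac12\omega_j$ and $u^j_i=-1$. By (b), the two extreme values are not both taken on $X$. Therefore the difference of any two members of $X$ satisfies (7).

It follows that no two distinct members of $X$ differ by an integer vector. The corresponding group elements, namely $0$ and the $r\varepsilon_jg_j$, are then all distinct. So $|X|\le D$, which is (6). If $z_j>0$, the value $r=1$ is admitted, and $g_j\neq0$. ∎

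**COROLLARY 1.** *With $z$ and $B$ as in Theorem 1,*

$$z=x^B+\sum_{j\in N}z_jw^j,\qquad \|z-x^B\|\le\Delta-1. \tag{8}$$

*Proof.* The equation is (2) applied to $z-x^B$. By (3) and (6), the norm is at most $(D-1)\Delta/D$, and this is at most $\Delta-1$ because $D\le\Delta$. ∎

When $S$ is itself a basis, (6) follows from Gomory's inequality $\prod_{j\in N}(1+z_j)\le D$ [8, Theorems 1 and 2]. The product form does not extend to general $S$. There are problems whose optimal solutions all have $m+\Delta-1$ positive components [9, Proposition 2]. For an optimal vertex of such a problem the product is at least $2^{\Delta-1}$ for every basis, while (6) holds with equality.

The basis in Theorem 1 need not be feasible. At the cost of a factor $2$ in the distance, we can pass to a feasible one.

**THEOREM 2.** *For every integer $b$, each vertex $z$ of $P(b)$ satisfies $\|z-v\|\le2(\Delta-1)$ for some vertex $v$ of $Q(b)$.*

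*Proof.* Take $B$ from Theorem 1 with $S$ empty. The function $\sum_{j\in N}x_j$ is nonnegative on $Q(b)$, so it is minimized at a vertex $v$. Since $z\in Q(b)$,

$$\sum_{j\in N}|z_j-v_j|\le\sum_{j\in N}z_j+\sum_{j\in N}v_j\le2(D-1).$$

Now (2) and (3) give $\|z-v\|\le2(D-1)\Delta/D\le2(\Delta-1)$. ∎

## 2. THE ASYMPTOTIC THEOREM

### A. Periodic Solutions

Suppose now that $b$ is an integer vector in the span of the columns of $S$. Write $\bar x=\bar x(b)$ for the unique solution of $Ax=b$ supported on $S$. Then $x^B=\bar x$ for *every* basis $B\supseteq S$. It therefore no longer matters that the basis of Theorem 1 changes from one vertex to another.

For $i\in S$, let $\theta_i$ be the largest of $0$ and the numbers

$$-(D(B)-1)\,w^j_i,\qquad B\supseteq S,\quad j\in N.$$

These widths depend only on $A$ and $S$. By (3), $\theta_i\le\Delta-1$.

**THEOREM 3.** *Let $b$ be an integer vector in the span of the columns of $S$. Every vertex $z$ of $P_S(b)$ satisfies $\|z-\bar x\|\le\Delta-1$. If also*

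$$\bar x_i>\theta_i-1\qquad(i\in S), \tag{9}$$

*then every vertex of $P_S(b)$ is a vertex of $P(b)$.*

*Proof.* The first assertion is (8). For $i\in S$, (6), (8), and (9) give

$$z_i=\bar x_i+\sum_{j\in N}z_jw^j_i\ \ge\ \bar x_i-\theta_i\ >\ -1 .$$

As $z_i$ is an integer, it is nonnegative. Hence $z\in P(b)$, and since $P(b)\subseteq P_S(b)$, it is a vertex of $P(b)$. ∎

We next bring in the objective function. Call $S$ *optimal for $c$* if there is a vector $\pi$ with $\pi\cdot a_j\ge c_j$ for all $j$ and with equality for $j\in S$. An optimal basis has this property. So does the support of any optimal vertex of $Q(b)$, by complementary slackness. For such an $S$ and for $x\in P_S(b)$,

$$c\cdot x=\pi\cdot b-\sum_{j\notin S}(\pi\cdot a_j-c_j)\,x_j\le\pi\cdot b .$$

Thus $c\cdot x$ is maximized at a vertex of $P_S(b)$, if that polyhedron is not empty.

Let $\mathscr G_S$ be the group of integer vectors in the span of the columns of $S$, taken modulo integer combinations of those columns. It embeds in $\mathscr G(B)$ for any $B\supseteq S$, so it has at most $\Delta$ elements. We form a table with one entry for each $g\in\mathscr G_S$. Choose a representative $b^0$ of $g$. If $P_S(b^0)$ is empty, mark $g$ *infeasible*. Otherwise choose a vertex $z^0$ of $P_S(b^0)$ maximizing $c\cdot x$, and enter

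$$y(g)=z^0-\bar x(b^0).$$

By Theorem 3, $\|y(g)\|\le\Delta-1$.

Let $b$ be any other member of the class $g$. By (5), $P_S(b)$ is the translate of $P_S(b^0)$ by $\bar x(b)-\bar x(b^0)$. So it is empty in the first case, and has $\bar x(b)+y(g)$ as an optimal vertex in the second. Since (4) is a relaxation of (1), the table gives the correct answer to (1) whenever all vertices of $P_S(b)$ are nonnegative. Together with Theorem 3, this proves the asymptotic theorem.

**THEOREM 4.** *Let $S$ have independent columns and be optimal for $c$. Let $b=\sum_{i\in S}\bar x_ia_i$ be an integer vector, of class $g\in\mathscr G_S$, with $\bar x\ge0$. Suppose that (9) holds, as it does whenever $\bar x_i>\Delta-2$ for all $i\in S$. If $g$ is marked infeasible, then (1) has no solution. Otherwise*

$$\bar x+y(g)$$

*is an optimal solution of (1). The correction $y(g)$ depends only on $b$ modulo the columns of $S$, and $\|y(g)\|\le\Delta-1$.*

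Statement (i) of the Introduction is obtained by taking for $S$ the support of an optimal vertex. We add two remarks.

*Remark 1.* Suppose that $S$ is a basis $B$, and let $\rho_i$ be the row of $B^{-1}$ belonging to $i$. Then $-w^j_i=\rho_i\cdot a_j$, so $\theta_i\le\|\rho_i\|_2\,l_{\max}(D-1)$. The Euclidean distance from $b$ to the hyperplane $\rho_i\cdot a=0$, which bounds the cone of $B$, is $\bar x_i/\|\rho_i\|_2$. Gomory's hypothesis therefore gives $\bar x_i\ge\theta_i$. His asymptotic theorem thus falls under the case $|S|=m$ of Theorem 4.

*Remark 2.* The variables outside $S$ may be small instead of zero. Let $\bar x$ be any vertex of $Q(b)$, let $S$ be part of its support, and put $\sigma=\sum_{j\notin S}\bar x_j$. For a vertex $z$ of $P_S(b)$, formulas (2), (3), and (6) give

$$\|z-\bar x\|\le\frac\Delta D\,(D-1+\sigma)\le W,\qquad W=\max\{\Delta-1+\sigma,\ \Delta\sigma\}.$$

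Hence all vertices of $P_S(b)$ are vertices of $P(b)$ if $\bar x_i>W-1$ for every $i\in S$.

### B. Multiples of a Right-Hand Side

A positive component of a vertex of $Q(b)$ is at least $1/\Delta$. So Theorem 4 applies to $kb$ as soon as $k>\Delta(\Delta-2)$. The last assertion of Theorem 1 lets us reach the exact starting point.

**THEOREM 5.** *Let $b$ be an integer vector, $\bar x$ a vertex of $Q(b)$, and $S$ its support. Let $k$ range over the positive integers with*

$$k\ge(\Delta-1)(\Delta-2). \tag{10}$$

*Then every vertex of $P_S(kb)$ is a vertex of $P(kb)$.*

*Suppose also that $\bar x$ maximizes $c\cdot x$ over $Q(b)$, and let $q\le\Delta$ be the least common denominator of its components. Then the feasibility of (1) with right-hand side $kb$ depends only on $k$ modulo $q$. When feasible, this problem has an optimal solution $k\bar x+y$, where $y$ depends only on $k$ modulo $q$ and $\|y\|\le\Delta-1$.*

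*Proof.* Suppose that a vertex $z$ of $P_S(kb)$ has $z_i\le-1$ for some $i\in S$. Take $B$ from Theorem 1, and put

$$\beta=D\bar x_i,\qquad p_j=-Dw^j_i\quad(j\in N).$$

These numbers are integers, with $\beta\ge1$ and $p_j\le\Delta$. Multiplying the $i$th component of the equation in (8) by $D$, we obtain

$$k\beta=Dz_i+\sum_{j\in N}p_jz_j\ \le\ \sum_{j\in N}p_jz_j-D. \tag{11}$$

With (6) this gives

$$1\le k\beta\le D(\Delta-1)-\Delta\le\Delta(\Delta-2). \tag{12}$$

In particular $\Delta\ge3$. There are three cases.

*Case 1: $D\le\Delta-1$.* By (12),

$$k\le(\Delta-1)^2-\Delta=(\Delta-1)(\Delta-2)-1 .$$

*Case 2: $\beta\ge2$.* By (12), $k\le\frac12\Delta(\Delta-2)$. This is less than $(\Delta-1)(\Delta-2)$ because $\Delta\ge3$.

*Case 3: $D=\Delta$ and $\beta=1$.* The rule $a\mapsto D(B^{-1}a)_i \pmod D$ defines a homomorphism from $\mathscr G(B)$ to the integers modulo $D$. It sends the class of $b$ to $\beta=1$, so it is onto. The two groups have the same order, so it is an isomorphism. It sends $g_j$ to $p_j$. If $z_j>0$, then $g_j\ne0$ by Theorem 1, and therefore $p_j\ne\Delta$. Thus $p_j\le\Delta-1$ for all such $j$, and (11) gives $k\le(\Delta-1)^2-\Delta$ once more.

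Each case contradicts (10). So every vertex of $P_S(kb)$ is nonnegative, and hence is a vertex of $P(kb)$.

If $\bar x$ is optimal, then $S$ is optimal for $c$, and by what has just been proved the table of Section 2A is correct for $kb$. Since $q\bar x$ is integer, the class of $kb$ in $\mathscr G_S$ depends only on $k$ modulo $q$. ∎

### C. The Integer Hull

Theorem 5 applies to all vertices of $Q(b)$ at once. It therefore determines $P(kb)$ completely.

**THEOREM 6.** *Let $b$ be an integer vector with $Q(b)$ nonempty, and let $k$ be a positive integer satisfying (10). Let $S$ run through the supports of the vertices of $Q(b)$. Then*

$$P(kb)=\bigcap_S P_S(kb),$$

*and the vertices of $P(kb)$ are exactly the vertices of the various $P_S(kb)$.*

*Proof.* Each $P_S(kb)$ contains $P(kb)$, and by Theorem 5 its vertices are vertices of $P(kb)$. In particular, if $P(kb)$ is empty, so is every $P_S(kb)$.

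Suppose that $P(kb)$ is not empty, and let $c\cdot x$ be bounded above on it. Then $c\cdot x$ is bounded above on $Q(b)$. Otherwise there would be an integer vector $h\ge0$ with $Ah=0$ and $c\cdot h>0$, and its multiples could be added to an integer point of $P(kb)$.

Let $S$ be the support of an optimal vertex of $Q(b)$. The maximum of $c\cdot x$ over $P_S(kb)$ is attained at a vertex, and that vertex lies in $P(kb)$. So the maxima over $P_S(kb)$ and $P(kb)$ agree. Every inequality valid for $P(kb)$ is thus valid for some $P_S(kb)$, which proves the formula. By choosing $c$ to have a given vertex of $P(kb)$ as its only maximizer, we see also that this vertex is a vertex of some $P_S(kb)$. ∎

**COROLLARY 2.** *Under the hypotheses of Theorem 6, $Q(kb)$ contains an integer point if and only if its affine hull does.*

*Proof.* Let $x^0$ be an integer point of the affine hull, and let $x^1$ be a rational point in the relative interior of $Q(kb)$. For each $j$, either $x^1_j>0$, or $x_j$ vanishes on all of $Q(kb)$ and then $x^0_j=0$. Let $\bar x$ be a vertex of $Q(b)$, with support $S$. For a large integer $M$ that clears denominators, $x^0+M(x^1-k\bar x)$ is an integer point of $P_S(kb)$. So $P_S(kb)$ has a vertex, which lies in $Q(kb)$ by Theorem 5. The converse is immediate. ∎

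For $\Delta\le2$, condition (10) is vacuous, and Corollary 2 becomes the feasibility criterion of Veselov and Chirkov [13]. For one equation with positive coefficients, it follows from Schur's bound for the Frobenius problem [3].

## 3. LIMITS OF THE THEOREMS

### A. The Constants

Let $\Delta\ge3$, and consider first

$$\max\ (-x_2),\qquad \Delta x_1+x_2=b_1,\qquad x_2+x_3=b_2 .$$

The minors are $\Delta$, $\Delta$, and $1$. Take $S=\{1,3\}$, so that $\bar x=(b_1/\Delta,\,0,\,b_2)$, and let $b_1$ be large with $b_1\equiv-1\pmod\Delta$. Every nonnegative integer solution has $x_2\ge\Delta-1$.

For $b_2\ge\Delta-1$ the optimum has $x_2=\Delta-1$, so the bound on the correction is attained. For $b_2=\Delta-2$ there is no solution, although the class of $b$ is unchanged. Hence $\bar x_i>\Delta-2$ cannot be weakened to $\bar x_i\ge\Delta-2$ in Theorem 4. When $b_2$ is also large, the other vertex of $Q(b)$ is far away, so Theorem 2 is within a factor $2$ of the best bound.

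Next consider

$$\Delta x_1+(\Delta-1)x_2=k .$$

This has a nonnegative integer solution for all large $k$. For $k=(\Delta-1)(\Delta-2)-1$, reduction modulo $\Delta$ forces $x_2\ge\Delta-1$. Then the left side is at least $(\Delta-1)^2>k$, so there is no solution. Thus (10) cannot be relaxed. Both examples extend to any larger number of rows by adjoining a unit matrix with zero right-hand side.

It is also essential that all variables be integer. Minimize $s$ subject to

$$2x_0+2t_1=1,\qquad x_j=t_j+t_{j+1}\quad(1\le j<r),\qquad s=t_1+\dots+t_r,$$

where all variables are nonnegative and only $x_0,\dots,x_{r-1}$ must be integer. After the first row is halved, the matrix consists, up to signs, of unit columns and a matrix whose rows have consecutive ones. It is then totally unimodular, so $\Delta=2$. The linear program has $s=0$. In a mixed-integer solution every $t_j$ is half an odd integer, and the optimum is $s=r/2$. A bound in terms of $\Delta$ alone, as conjectured in [12], is therefore impossible for general mixed problems.

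### B. Conclusion

The right-hand sides not covered by Theorem 4 are those for which some basic variable is positive and at most $\Delta-2$. The first example above shows that the periodic pattern can fail there. It is still conceivable that an optimal integer solution always lies within $\Delta-1$ of the optimal vertex. We have not proved this, nor any bound in terms of $\Delta$ alone, because the vertex supplied by Theorem 2 need not be optimal. We also do not know whether the factor $2$ in that theorem is needed.

Computation is a separate matter. When $|S|<m$, the entries of the table come from a problem over an infinite group, and Gomory's shortest-path calculation does not apply directly. Theorem 1 restricts the candidates to those with nonbasic sum less than $D(B)$ for some $B\supseteq S$, but it gives no fast way of finding the right basis.

## APPENDIX

### A Degenerate Ray: A Numerical Example

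Consider, for positive integers $k$,

$$\max\ -(x_1+x_2+x_3+x_4),$$

$$x_1+x_2-x_3-x_4=0,\qquad x_1+x_3+2x_5=k .$$

Here $\Delta=2$. The linear program has the single optimal solution $(0,0,0,0,k/2)$, of value $0$. Its support is $S=\{5\}$, and the optimal bases are $\{j,5\}$ for $j=1,\dots,4$.

Let $k$ be odd. The group problem of the basis $\{j,5\}$ allows $x_j$ to be negative, and it has the following solution of value $0$.

| Basis | $(x_1,x_2,x_3,x_4)$ | $x_5$ |
|---|---|---|
| $\{1,5\}$ | $(-1,1,0,0)$ | $(k+1)/2$ |
| $\{2,5\}$ | $(1,-1,0,0)$ | $(k-1)/2$ |
| $\{3,5\}$ | $(0,0,-1,1)$ | $(k+1)/2$ |
| $\{4,5\}$ | $(0,0,1,-1)$ | $(k-1)/2$ |

In (4), on the other hand, $x_1,\dots,x_4$ are all nonnegative. Their sum is even by the first equation, and it is positive because $x_1+x_3$ is odd. So the value is at most $-2$. None of the four group problems gives the right value, however large $k$ is.

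The group $\mathscr G_S$ has two elements, and the table of Section 2A may be taken to be

$$y=0\quad(k\text{ even}),\qquad y=(1,0,0,1,-\tfrac12)\quad(k\text{ odd}).$$

For odd $k$ this yields $z=(1,0,0,1,(k-1)/2)$, which is optimal from $k=1$ on, as Theorem 5 predicts. The weights in the proof of Theorem 1 are $(2,1,1,2)$, and they select the basis $\{1,5\}$ or $\{4,5\}$. For either one, the nonbasic variables of $z$ add up to $1=D-1$.
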